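# Tight Convergence of Decentralized SGD under Multi-Hop Neighborhood Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Bars et al. (2023) bound the convergence time of Decentralized SGD (D-SGD) by dividing the heterogeneity of one-hop neighborhoods by the spectral gap. We replace this ratio with a weighted sum of the heterogeneities of $k$-hop neighborhoods. For convex objectives, the new bound contains no spectral gap and allows stepsizes of order $1/L$. We prove a matching lower bound for every vertex-transitive positive semidefinite mixing matrix and every distribution of the heterogeneity over its eigenvalues. As a consequence, we determine the exact worst-case convex rate under the assumptions of Le Bars et al., on directed and time-varying topologies, and it is better than their bound. We also sharpen their non-convex rate. Under label skew with randomly placed nodes, the convex guarantee does not deteriorate with the size of the network, even on a ring.

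## 1 Introduction

In decentralized learning, agents with different data train a common model by exchanging parameters with their neighbors. The speed of D-SGD (Lian et al., 2017) then depends on the graph and on where the data sit in it. Le Bars et al. (2023) captured this interaction through the *neighborhood heterogeneity* $\bar\tau^2$, which compares the gradient aggregated around a node with the global gradient. Their main theorem states that a smooth convex problem is solved to accuracy $\varepsilon$ after

$$T=\mathcal O\Big(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\bar\tau}{p\,\varepsilon^{3/2}}+\frac{L}{p\,\varepsilon}\Big)r_0 \tag{1}$$

iterations, where $p$ is the spectral gap. The non-convex bound has the same form.

The factor $1/p$ treats any imbalance left after one hop as if it could only be corrected by averaging over the whole network. On a ring, it costs $n^2$ even when every ten consecutive nodes are representative of the population. Takezawa et al. (2026) recently reduced the influence of $p$ on the noise, but their heterogeneity and optimization terms keep the factor $1/p$.

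Our first contribution is an analysis in terms of the heterogeneity $\beta_k$ that remains after $k$ hops. With stepsize $\eta$, heterogeneous data add

$$\eta\sum_{k\le T}\min\{1,\eta Lk\}\,\beta_k$$

to the convex error, and no condition on $p$ is needed (Theorem 1). Theorem 2 shows that these weights are the right ones, up to a numerical constant.

Our second contribution is the exact rate under the assumptions behind (1). Corollary 1 improves (1) to

$$T=\mathcal O\Big(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac1p\min\Big\{\frac{\sqrt L\,\bar\tau}{\varepsilon^{3/2}},\frac{\bar\tau^2}{\varepsilon^2}\Big\}+\frac{L}{\varepsilon}\Big)r_0. \tag{2}$$

The middle term can be dropped when $\varepsilon$ exceeds a constant multiple of $\bar\tau\sqrt{r_0}$, and no further improvement is possible with a constant stepsize. Finally, we apply the analysis to label skew.

## 2 Related Work

**Rates for D-SGD.** Koloskova et al. (2020) give the standard rates in terms of $p$, with a strongly convex lower bound. Le Bars et al. (2023) and, independently, Dandi et al. (2022) measure heterogeneity after mixing. The sharpest bound we know for general convex and non-convex objectives is that of Takezawa et al. (2026). Section 4.2 compares it with ours.

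**Beyond the spectral gap.** For symmetric matrices, Yuan et al. (2016) analyze the deterministic method with stepsizes of order $1/L$. Neglia et al. (2020) decompose gradients over the eigenspaces of the mixing matrix, but their bounds still involve the gap. Closest in spirit are Vogels et al. (2023), who obtain gap-free rates for strongly convex objectives and a fixed symmetric matrix. In their work, as in Versini et al. (2026), heterogeneity displaces the fixed point of the algorithm. Our noise term is a counterpart of the effective number of neighbors of Vogels et al., and we also use their idea of requiring only local agreement. We do not assume strong convexity, and we prove matching lower bounds. Size-independent rates for gossip averaging appear in Berthier et al. (2020).

**Local SGD.** Under uniformly bounded local heterogeneity, Woodworth et al. (2020) remove the number of local steps from the stepsize restriction. Patel et al. (2026) prove a bound analogous to the second branch of the minimum in (2). These results do not cover general topologies or unbounded local heterogeneity. Our lower bound borrows the use of separate coordinates for separate stepsize ranges from Woodworth et al. (2020). The principle that disagreement biases the average through a non-quadratic loss comes from Glasgow et al. (2022).

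**Algorithmic modifications.** Methods such as gradient tracking (Koloskova et al., 2021) counter heterogeneity by changing the algorithm. Our subject is D-SGD itself.

## 3 Preliminaries

**Problem setting.** The $n$ agents minimize $f=\frac1n\sum_if_i$ on $\mathbb R^d$, where $f_i(\theta)=\mathbb E_{Z_i\sim\mathcal D_i}F_i(\theta,Z_i)$. Let $f^\star=\inf f>-\infty$. In the *convex case*, every $F_i(\cdot,Z)$ is convex, as in Property 2 of Le Bars et al. (2023), and $f$ has a minimizer $\theta^\star$.

We write $|\cdot|$ for the Euclidean norm. For matrices with one row per node, we use the normalized product $\langle X,Y\rangle=\frac1n\operatorname{tr}(X^\top Y)$, its norm $\|X\|$, and $\|X\|_M^2=\langle X,MX\rangle$. The usual Frobenius norm is $\|\cdot\|_F$, and $J=\frac1n\mathbf 1\mathbf 1^\top$. The symbol $\lesssim$ hides numerical constants. The matrices $G(\theta)$ and $\Xi(\theta)$ have rows

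$$G(\theta)_i=\nabla f_i(\theta)-\nabla f(\theta),\qquad \Xi(\theta)_i=\nabla F_i(\theta,Z_i)-\nabla f_i(\theta).$$

**Decentralized SGD.** All nodes start at $\theta^{(0)}$. Given deterministic doubly stochastic matrices $W_t$ and independent samples, they iterate

$$\theta_i^{(t+1)}=\sum_j(W_t)_{ij}\big(\theta_j^{(t)}-\eta\nabla F_j(\theta_j^{(t)},Z_j^{(t)})\big).$$

Let $\bar\theta^{(t)}$ be the average model, $r_0=|\theta^{(0)}-\theta^\star|^2$, $f_0=f(\theta^{(0)})-f^\star$, and

$$\mathrm{Err}_T(\eta)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(\bar\theta^{(t)})-f^\star\big].$$

**General assumptions.** The following are the four assumptions of Le Bars et al. (2023), in our notation. They are required for all $t$ and $\theta$.

**Assumption 1** ($L$-smoothness). Every $\nabla F_i(\cdot,Z)$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). $\mathbb E|\Xi(\theta)_i|^2\le\sigma_i^2$. We set $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$ and $\sigma_{\max}=\max_i\sigma_i$.

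**Assumption 3** (Mixing parameter). $W_t^\top W_t\preceq S_p:=J+(1-p)(I-J)$, for some $p\in[0,1]$.

**Assumption 4** (Bounded neighborhood heterogeneity). $\|W_tG(\theta)\|^2+\mathbb E\|(W_t-J)\Xi(\theta)\|^2\le\bar\tau^2$.

## 4 Effect of Topology and Data Heterogeneity across Hops

### 4.1 Multi-Hop Neighborhood Heterogeneity

Assumption 3 assigns one contraction rate to all directions of disagreement. We allow each direction its own rate. Call a symmetric matrix $S\preceq I$ an *envelope* if

$$W_t^\top W_t\preceq S\quad\text{and}\quad SW_t=W_tS\qquad\text{for all }t.$$

These conditions imply $S\mathbf 1=\mathbf 1$. The *heterogeneity profile* consists of the bias and variance terms

$$\beta_k=\sup_{t,\theta}\|W_tG(\theta)\|_{S^{k-1}}^2,\qquad \nu_k=\sup_{t,\theta}\mathbb E\|(W_t-J)\Xi(\theta)\|_{S^{k-1}}^2,\qquad k\ge1.$$

Two choices of envelope matter.

- For any sequence satisfying Assumption 3, directed or not, $S_p$ is an envelope.
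- For a fixed normal matrix $W$, such as a symmetric or circulant one, $W^\top W$ is an envelope. Then $\beta_k=\sup_\theta\|W^kG(\theta)\|^2$ and $\nu_k=\sup_\theta\mathbb E\|(W^k-J)\Xi(\theta)\|^2$. These are the two parts of the neighborhood heterogeneity of $W^k$.

The convex rate will depend on

$$\mathcal H(\eta)=\eta L\sum_{k\le1/(\eta L)}\nu_k+\sum_{k\le T}\min\{1,\eta Lk\}\,\beta_k,$$

and the non-convex rate on $\Gamma^2=\sum_{k\ge1}(\nu_k+k\beta_k)$. Note that $\mathcal H(\eta)\le\eta L\Gamma^2$.

**Comparison to one-hop heterogeneity.** The pair $(\bar\tau,p)$ amounts to a geometric upper bound on the profile.

**Proposition 1.** *Let Assumption 4 hold and $S\preceq S_p$. Then $\beta_k,\nu_k\le(1-p)^{k-1}\bar\tau^2$ and $\Gamma^2\le2\bar\tau^2/p^2$. For $1/T\le\eta L\le1$ and $\delta=\max\{p,1/T\}$,*

$$\mathcal H(\eta)\le2\bar\tau^2\min\{1/\delta,\ \eta L/\delta^2\}.$$

The actual profile can decay much faster.

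**Example 1** (Blocks on a ring). Take the ring with weights $\frac14,\frac12,\frac14$ and noiseless losses $F_i(\theta)=(\theta-m_i)^2$. Let $m_i=\pm m$ on alternating blocks of $\ell\ge2$ nodes, where $2\ell$ divides $n$. Then $\bar\tau\ge m$, so $\bar\tau/p\gtrsim mn^2$, whereas $\Gamma\le2m\ell^2$ (Appendix A).

### 4.2 Convergence Analysis

Our main result is proved in Appendix B. The other statements are proved in Appendix C.

**Theorem 1.** *Let Assumptions 1–2 hold and let $S$ be an envelope.*

***Convex case:*** *if $1/T\le\eta L\le1/32$, then*

$$\mathrm{Err}_T(\eta)\lesssim\frac{r_0}{\eta T}+\frac{\eta\bar\sigma^2}{n}+\eta\,\mathcal H(\eta). \tag{3}$$

***Non-convex case:*** *if $S\preceq S_p$ and $0<\eta\le p/(4L)$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar\theta^{(t)})|^2\le\frac{4f_0}{\eta T}+\frac{2\eta L\bar\sigma^2}{n}+80\eta^2L^2\Gamma^2. \tag{4}$$

Let $\mathcal R_T$ be the smaller of $Lr_0$ and the infimum of the right side of (3) over the admissible stepsizes. Since $\mathrm{Err}_T(0)\le Lr_0/2$, some constant stepsize achieves $\mathrm{Err}_T\lesssim\mathcal R_T$. The next theorem gives the converse.

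**Theorem 2.** *Let $W$ be a symmetric positive semidefinite mixing matrix whose powers all have a constant diagonal. Fix $L,r_0>0$, $\sigma\ge0$, $T\ge1$ and any matrix $G_0$ with $JG_0=0$. There is a convex problem satisfying Assumptions 1–2 with $\sigma_i=\sigma$, whose profile for $S=W^2$ is*

$$\beta_k=\|W^kG_0\|^2,\qquad\nu_k=\tfrac{\sigma^2}n\|W^k-J\|_F^2,$$

*and on which $\mathrm{Err}_T(\eta)\ge10^{-6}\,\mathcal R_T$ for every constant stepsize $\eta\ge0$.*

The diagonal condition holds for every vertex-transitive matrix, so the theorem covers lazy rings, tori and hypercubes. One problem is hard for all stepsizes. Its dimension grows with $n$ and $T$, and its local objectives differ only by linear terms.

**Corollary 1.** *Let $n\ge2$ and $0\le p<1$. Over all convex problems and mixing sequences satisfying Assumptions 1–4, the worst-case value of $\inf_{\eta\ge0}\mathrm{Err}_T(\eta)$ is, up to numerical constants,*

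$$\min\Bigg\{Lr_0,\ \ \frac{Lr_0}T+\bar\sigma\sqrt{\frac{r_0}{nT}}+\min\bigg\{\Big(\frac{\sqrt L\,\bar\tau r_0}{1+pT}\Big)^{2/3},\ \bar\tau\sqrt{\frac{r_0}{1+pT}}\bigg\}\Bigg\}. \tag{5}$$

*The upper bound is attained by a stepsize that depends only on the parameters in (5). In particular, (2) holds.*

A non-normal matrix may have no envelope better than $S_p$. A simpler multi-hop bound still applies to it.

**Proposition 2.** *Consider the convex case under Assumptions 1–2, with arbitrary doubly stochastic matrices $W_t$. Let $\tilde\beta_k=\sup_{t,\theta}\langle G(\theta),(W_t^\top W_t)^kG(\theta)\rangle$. For $0<\eta L\le1/32$,*

$$\mathrm{Err}_T(\eta)\lesssim\frac{r_0}{\eta T}+\eta\Big(\frac{\bar\sigma^2}n+\nu_1+\sum_{k\le T}\tilde\beta_k\Big).$$

**Analysis and comparison to prior results.** Corollary 1 identifies when (1) is loose. For $\varepsilon\le\bar\tau^2/L$, the bounds (1) and (2) coincide. For larger $\varepsilon$, the part that depends on $p$ shrinks by the factor $\bar\tau^2/(L\varepsilon)$. This is the regime that topology learning aims for, since it makes $\bar\tau$ small.

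Theorem 1 can also gain at arbitrarily high accuracy. Using only $\mathcal H(\eta)\le\eta L\Gamma^2$ and tuning $\eta$, it gives

$$T=\mathcal O\Big(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\Gamma}{\varepsilon^{3/2}}+\frac L\varepsilon\Big)r_0,\qquad T=\mathcal O\Big(\frac{L\bar\sigma^2}{n\varepsilon^2}+\frac{L\Gamma}{\varepsilon^{3/2}}+\frac L{p\varepsilon}\Big)f_0$$

in the convex and non-convex cases. By Proposition 1, this implies both halves of the theorem of Le Bars et al. In Example 1, the convex complexity loses all dependence on $n$.

For a fixed symmetric $W$ with eigenvalues $\lambda_i$, and $\|G(\theta)\|\le\zeta$, Takezawa et al. (2026, Theorem 1) have $L/(p\varepsilon)$ in both cases. In place of $\Gamma^2$ they have

$$\frac{\sigma_{\max}^2}n\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2}+\frac{(1-p)\zeta^2}{p^2}.$$

Summing the profile shows that this is at least $\Gamma^2$. In Example 1 it is larger by a factor of order at least $(n/\ell)^4$. Their convex result needs bounds on $G$ and $\Xi$ only at $\theta^\star$. The same is true of our proof when $\eta L<p$ (Remark 1), and we use the supremum over $\theta$ only for larger stepsizes. Their non-convex result assumes smoothness of the $f_i$ only, while we keep Assumption 1.

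## 5 Statistical Learning with Label Skew

We adopt the model of Le Bars et al. (2023, Section 5.1) with a convex loss and a fixed matrix $W$. All agents share the loss and the class-conditional distributions of $K$ classes. Their class proportions form the rows of $\Pi\in[0,1]^{n\times K}$. At every $\theta$, each of the $K$ expected class gradients is within squared distance $B$ of the mean of these gradients. For normal $W$, this gives

$$\beta_k\le\tfrac{KB}n\|(W^k-J)\Pi\|_F^2,\qquad\nu_k\le\tfrac{\sigma_{\max}^2}n\|W^k-J\|_F^2. \tag{6}$$

The criterion that Le Bars et al. minimize is the sum of these two bounds at $k=1$. Theorem 1 specifies how the later hops should be weighted. It also shows how much a random placement of the agents already achieves.

**Corollary 2.** *Assign the $n\ge2$ agents to the nodes by a uniformly random permutation. Let $\kappa^2=KB+\sigma_{\max}^2$ and $\varepsilon\le Lr_0$. A constant stepsize achieves $\mathbb E\,\mathrm{Err}_T\le\varepsilon$ with*

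$$T=\mathcal O\Big(\frac{\bar\sigma^2r_0}{n\varepsilon^2}+\frac{Lr_0}\varepsilon+T_{\rm het}\Big),$$

*where $T_{\rm het}$ is as follows.*

1. *If the pairs $\{i,j\}$ with $(W^\top W)_{ij}\ge w>0$ form a connected graph, then $T_{\rm het}=\kappa^4r_0^2/(w\varepsilon^4)$.*
2. *For the lazy simple random walk on a $q$-dimensional torus, with constants depending on $q$, and up to a logarithmic factor when $q\in\{2,4\}$:*

| $q$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $T_{\rm het}$ | $\kappa^4r_0^2/\varepsilon^4$ | $\kappa^2r_0/\varepsilon^2$ | $L^{1/3}\kappa^{4/3}r_0/\varepsilon^{5/3}$ | $\sqrt L\,\kappa r_0/\varepsilon^{3/2}$ |

The first item covers every connected directed topology whose self-weights and edge weights are at least $\sqrt w$. None of these bounds grows with $n$. On the same tori, (1) and the bound of Takezawa et al. carry a factor $1/p$, of order $n^{2/q}$.

## 6 Conclusion

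On convex problems, the cost of heterogeneity for D-SGD is governed by how fast neighborhoods become representative as they grow. We obtained matching upper and lower bounds in these terms, and the exact worst-case rate under one-hop assumptions. Our lower bounds concern constant stepsizes and the average model. We do not claim that the non-convex bound is tight, or that the convex bound is tight on each non-symmetric or irregular graph. Learning a sparse topology that minimizes $\mathcal H$ through (6) is a natural next problem.

# Appendix

## A Details on Example 1

The entries of $G$ are $-2m_i$. Those of $WG$ have absolute value $m$ at the ends of a block and $2m$ inside it, so $\bar\tau\ge m$. The eigenvalues of $W$ are $\cos^2(\pi j/n)$, so $p\lesssim n^{-2}$.

Since $G$ is centered and $2\ell$-periodic, it only involves eigenvalues at most $\cos^2(\pi/2\ell)\le1-\ell^{-2}$. Hence $\beta_k\le4m^2(1-\ell^{-2})^{2k}$. As $\nu_k=0$, we get $\Gamma^2\le4m^2\ell^4$.

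## B Proof of Theorem 1

### B.1 Notations and Overview

Write $\alpha=\eta L$ and $\delta(s)=\max\{1-s,1/T\}$. Let $\mathbb E_t$ be the expectation given the samples drawn before time $t$. All iterates have finite second moments by Assumptions 1–2.

Let $P_s$ be the orthogonal projection onto the eigenspace of $S$ with eigenvalue $s$. This eigenspace is invariant under $W_t$ and $W_t^\top$, and both have norm at most $\sqrt s$ on it.

The convex proof never bounds the full consensus error. It has three steps.

1. We split the directions into fast and slow ones, according to whether they mix within $1/\alpha$ steps. A corrector absorbs the drift in the fast directions. This device is related to virtual iterates (Stich and Karimireddy, 2020) and to the correctors of Kipnis and Varadhan (1986).
2. Lemma 3 bounds the local errors together with the energy dissipated by mixing. The dissipation pays for the drift in the slow directions.
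3. Lemma 4 uses the dissipation again, to pass from the local errors to the error of the average model.

The non-convex case needs only Lemma 2 and a known descent inequality.

### B.2 Preliminaries and Useful Results

**Lemma 1** (Geometric sums). *Let $1/T\le\alpha\le1$, $s\in[0,1]$, $\delta=\delta(s)$ and $\rho(s)=\min\{1,\alpha/\delta\}$. Then*

$$\frac{\rho(s)}4\le\alpha\sum_{k\le1/\alpha}s^{k-1}\le\rho(s),\qquad\frac{\rho(s)}{16\delta}\le\sum_{k\le T}\min\{1,\alpha k\}s^{k-1}\le\frac{\rho(s)}\delta.$$

*Proof.* The upper bounds follow from $\sum_{k\le T}s^{k-1}\le1/\delta$ and $\sum_{k\le T}ks^{k-1}\le1/\delta^2$.

For the lower bounds, let $m=\lceil1/(2\delta)\rceil\le T$. For $k\le m$ we have $s^{k-1}\ge1-(k-1)\delta\ge\frac12$. The first expression is therefore at least $\frac\alpha2\min\{m,\lfloor1/\alpha\rfloor\}\ge\rho(s)/4$. Since $\min\{1,\alpha k\}\ge\frac km\min\{1,\alpha m\}$ for $k\le m$, the second is at least $\frac m4\min\{1,\alpha m\}\ge\rho(s)/(16\delta)$. ∎

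**Lemma 2** (Linear response). *Let $V_0=0$ and $V_{t+1}=W_tV_t+A_t$, where $P_1A_t=0$. Then*

$$\sum_{t<T}\|V_t\|^2\le\sum_{t<T}\sum_{s<1}\frac{4\|P_sA_t\|^2}{(1-s)^2}.$$

*If the $A_t$ are martingale differences, then*

$$\sum_{t<T}\mathbb E\|V_t\|^2\le\sum_{t<T}\sum_{s<1}\frac{\mathbb E\|P_sA_t\|^2}{1-s}.$$

*Proof.* We have $P_sV_t=\sum_{j<t}W_{t-1}\cdots W_{j+1}P_sA_j$, and the $j$-th term has norm at most $s^{(t-1-j)/2}\|P_sA_j\|$. The first claim follows from Young's convolution inequality and $1-\sqrt s\ge(1-s)/2$. For the second, the terms are orthogonal in $L^2$, and we sum a geometric series. ∎

### B.3 Needed Lemmas

This subsection concerns the convex case with $0<\alpha\le1/32$. Define

$$\phi_i(\theta)=f_i(\theta)-f_i(\theta^\star)-\nabla f_i(\theta^\star)^\top(\theta-\theta^\star),\qquad D_t=\frac1n\sum_i\phi_i(\theta_i^{(t)}).$$

Each $\phi_i$ is convex, $L$-smooth and nonnegative, so $|\nabla\phi_i|^2\le2L\phi_i$. Moreover, $\frac1n\sum_i\phi_i=f-f^\star$.

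Let $X_t$ have rows $\theta_i^{(t)}-\theta^\star$, and let $R_t$ have rows $\nabla F_i(\theta_i^{(t)},Z_i^{(t)})-\nabla F_i(\theta^\star,Z_i^{(t)})$. Put $G^\star=G(\theta^\star)$, and let $\xi_t$ be $\Xi(\theta^\star)$ evaluated at the samples of time $t$. Then

$$X_{t+1}=W_t\big(X_t-\eta(R_t+G^\star+\xi_t)\big).$$

Convexity and smoothness of the losses give

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|R_t\|^2\le2LD_t,\qquad\langle X_t,\mathbb E_tR_t\rangle\ge D_t. \tag{7}$$

Let $Q$ be any orthogonal projection that commutes with every $W_t$ and whose complement $P=I-Q$ satisfies

$$\|W_tPY\|^2\le(1-\alpha)\|PY\|^2\quad\text{for all }t,Y. \tag{8}$$

Define the corrector and the corrected iterate by

$$U_0=0,\qquad U_{t+1}=W_t\big(U_t+P(G^\star+\xi_t)\big),\qquad Y_t=X_t+\eta U_t.$$

Let $N_t=I-W_t^\top W_t$, and let $\mathcal E_t=\langle Y_t,N_tY_t\rangle$ be the dissipation. Let $M_t=\delta(W_tW_t^\top)$, in the sense of functional calculus, so that $0\prec M_t\preceq I$. We will use

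$$\|N_tY_t\|^2\le\mathcal E_t,\qquad\|PY_t\|^2\le\frac{\mathcal E_t}\alpha,\qquad\|W_tY_t\|_{M_t}^2\le\mathcal E_t+\frac{\|Y_t\|^2}T. \tag{9}$$

The first holds because $0\preceq N_t\preceq I$. The second follows from (8), since $N_t$ commutes with $P$. The third follows from $W_t^\top M_tW_t=W_t^\top W_t\,\delta(W_t^\top W_t)\preceq N_t+I/T$.

Finally, set

$$\mathcal U=\frac1T\sum_{t<T}\mathbb E\|U_t\|^2,\qquad\mathcal V=\max_{t<T}\mathbb E\|QW_t\xi_t\|^2,\qquad\mathcal B=\sup_{t,\theta}\|QW_tG(\theta)\|_{M_t^{-1}}^2,$$

$$\Lambda=r_0+T\eta^2(4\alpha\,\mathcal U+3\mathcal V+7\mathcal B).$$

**Lemma 3** (Energy inequality). *Both $\max_{t\le T}\mathbb E\|Y_t\|^2$ and $\sum_{t<T}\mathbb E[\eta D_t+\mathcal E_t/2]$ are at most $\frac43\Lambda$.*

*Proof.* We have $Y_{t+1}=W_t(Y_t-\eta R_t-\eta Q\xi_t-\eta QG^\star)$. Write $\bar R_t=\mathbb E_tR_t$ and drop the time index on the right. Expanding the square gives

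$$\mathbb E_t\|Y_{t+1}\|^2=\|Y\|^2-\mathcal E-2\eta\langle WY,W\bar R\rangle-2\eta\langle WY,QWG^\star\rangle+\eta^2\mathbb E_t\|W(R+Q\xi+QG^\star)\|^2.$$

For the first inner product, use

$$\langle WY,W\bar R\rangle=\langle X,\bar R\rangle+\eta\langle U,\bar R\rangle-\langle NY,\bar R\rangle.$$

By (7), (9) and Young's inequality,

$$\begin{aligned}-2\eta\langle WY,W\bar R\rangle&\le-2\eta D+2\eta^2\|U\|\sqrt{2LD}+2\eta\sqrt{2LD\,\mathcal E}\\&\le-\tfrac32\eta D+4\alpha\eta^2\|U\|^2+\tfrac14\mathcal E+8\alpha\eta D.\end{aligned}$$

For the second, Cauchy–Schwarz in the norms of $M_t$ and $M_t^{-1}$ gives

$$2\eta|\langle WY,QWG^\star\rangle|\le\tfrac14\big(\mathcal E+\|Y\|^2/T\big)+4\eta^2\mathcal B.$$

The last term of the expansion is at most $6\alpha\eta D+3\eta^2\mathbb E_t\|QW\xi\|^2+3\eta^2\mathcal B$. Since $14\alpha\le\frac12$, we obtain

$$\mathbb E\|Y_{t+1}\|^2+\mathbb E\Big[\eta D_t+\frac{\mathcal E_t}2\Big]\le\Big(1+\frac1{4T}\Big)\mathbb E\|Y_t\|^2+\eta^2\big(4\alpha\mathbb E\|U_t\|^2+3\mathcal V+7\mathcal B\big).$$

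Let $y=\max_{t\le T}\mathbb E\|Y_t\|^2$. Summing up to any $t'\le T$, with $\|Y_0\|^2=r_0$, gives

$$\mathbb E\|Y_{t'}\|^2+\sum_{t<t'}\mathbb E[\eta D_t+\mathcal E_t/2]\le\Lambda+y/4.$$

Hence $y\le\frac43\Lambda$, and both claims follow. ∎

**Lemma 4** (Error of the average model). $\mathrm{Err}_T(\eta)\le52\Lambda/(\eta T)$.

*Proof.* Fix $t$ and drop the index. Let $\Delta=f(\bar\theta)-f^\star$ and $\tilde G=G(\bar\theta)-G^\star$. The matrix $\tilde G$ is obtained by centering the rows $\nabla\phi_i(\bar\theta)$, so $\|\tilde G\|^2\le2L\Delta$. Convexity of each $\phi_i$ at $\bar\theta$ gives

$$D\ge\Delta+\langle\tilde G,X\rangle.$$

We decompose

$$\langle\tilde G,X\rangle=-\eta\langle\tilde G,U\rangle+\langle\tilde G,NY\rangle+\langle W\tilde G,WPY\rangle+\langle QW\tilde G,WY\rangle.$$

By the triangle inequality, $\|QW\tilde G\|_{M_t^{-1}}\le2\sqrt{\mathcal B}$. With (9),

$$\begin{aligned}\Delta&\le D+\sqrt{2L\Delta}\,\big(\eta\|U\|+2\sqrt{\mathcal E/\alpha}\big)+2\sqrt{\mathcal B\,(\mathcal E+\|Y\|^2/T)}\\&\le D+\frac\Delta2+2\alpha\eta\|U\|^2+\frac{8\mathcal E}\eta+\eta\mathcal B+\frac{\mathcal E+\|Y\|^2/T}\eta.\end{aligned}$$

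Therefore

$$\Delta\le\frac{36}\eta\Big(\eta D+\frac{\mathcal E}2\Big)+\frac{2\|Y\|^2}{\eta T}+\eta\big(4\alpha\|U\|^2+2\mathcal B\big).$$

Take expectations, average over $t$ and apply Lemma 3. The three terms contribute at most $48$, $8/3$ and $1$ times $\Lambda/(\eta T)$. ∎

### B.4 Completing the Proof

**Convex case.** Call an eigenvalue $s$ of $S$ *slow* if $\delta(s)\le\alpha$, and *fast* otherwise. The eigenvalue $1$ is slow because $\alpha\ge1/T$. Every fast eigenvalue has $\delta(s)=1-s>\alpha$. Thus $Q=\sum_{s\text{ slow}}P_s$ satisfies (8).

Let $b_{t,s}(\theta)=\|P_sW_tG(\theta)\|^2$ and $v_{t,s}=\mathbb E\|P_s(W_t-J)\xi_t\|^2$. By the definition of the profile,

$$\sum_ss^{k-1}b_{t,s}(\theta)\le\beta_k,\qquad\sum_ss^{k-1}v_{t,s}\le\nu_k.$$

Sum these inequalities with the weights of $\mathcal H=\mathcal H(\eta)$ and apply Lemma 1. For all $t$ and $\theta$,

$$\sum_s\frac{\rho(s)}{\delta(s)}b_{t,s}(\theta)\le16\mathcal H,\qquad\sum_s\rho(s)v_{t,s}\le4\mathcal H. \tag{10}$$

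Here $\rho(s)=1$ for slow $s$, and $\rho(s)=\alpha/(1-s)$ for fast $s$. We now bound the three parts of $\Lambda$.

- On the range of $P_s$ we have $M_t\succeq\delta(s)I$. Hence (10) gives $\mathcal B\le16\mathcal H$.
- The sum $QW_t\xi_t=J\xi_t+Q(W_t-J)\xi_t$ is orthogonal, and $\mathbb E\|J\xi_t\|^2\le\bar\sigma^2/n$ by independence. Hence $\mathcal V\le\bar\sigma^2/n+4\mathcal H$.
- The corrector is the sum of the deterministic response to $PW_tG^\star$ and the centered response to $P(W_t-J)\xi_t$. Lemma 2 and (10) give $\alpha\,\mathcal U\le64\mathcal H+4\mathcal H$.

Lemma 4 now yields (3).

**Non-convex case.** Let $C_t$ have rows $\theta_i^{(t)}-\bar\theta^{(t)}$. Let $R_t'$ have rows $\nabla F_i(\theta_i^{(t)},Z_i^{(t)})-\nabla F_i(\bar\theta^{(t)},Z_i^{(t)})$, so that $\|R_t'\|\le L\|C_t\|$. Then $C_0=0$ and

$$C_{t+1}=W_tC_t-\eta(W_t-J)\big(R_t'+G(\bar\theta^{(t)})+\Xi(\bar\theta^{(t)})\big).$$

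The last input is a martingale difference. Since $S\preceq S_p$, we have $P_1=J$, and $1-s\ge p$ for every other eigenvalue.

Put $c^2=\frac1T\sum_{t<T}\mathbb E\|C_t\|^2$. Apply Lemma 2 to each of the three inputs, using $(1-s)^{-2}=\sum_kks^{k-1}$ and $(1-s)^{-1}=\sum_ks^{k-1}$. The triangle inequality gives

$$c\le\frac{2\eta L}pc+2\eta\Big(\sum_kk\beta_k\Big)^{1/2}+\eta\Big(\sum_k\nu_k\Big)^{1/2}\le\frac c2+\sqrt5\,\eta\Gamma.$$

Thus $c^2\le20\eta^2\Gamma^2$.

Lemma 2 of Le Bars et al. (2023) states that, under Assumptions 1–2 and for $\eta\le1/(4L)$,

$$\mathbb E_tf(\bar\theta^{(t+1)})\le f(\bar\theta^{(t)})-\frac\eta4|\nabla f(\bar\theta^{(t)})|^2+\eta L^2\|C_t\|^2+\frac{\eta^2L\bar\sigma^2}{2n}.$$

Summing over $t<T$ proves (4). ∎

**Remark 1.** The convex proof uses the noise only at $\theta^\star$. It uses $G(\theta)$ for $\theta\ne\theta^\star$ only through $\mathcal B$. If $S\preceq S_p$ and $\eta L<p$, then $Q=J$ and $\mathcal B=0$, so the whole profile can be evaluated at $\theta^\star$.

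**Remark 2.** If only the $f_i$ are convex, let $R_t$ have rows $\nabla\phi_i(\theta_i^{(t)})$, and let $\xi_t$ be the noise at the current iterates. Then (7) still holds. The same proof gives (3), with $\nu_k$ replaced by $\sup_t\frac1n\sum_i\sigma_i^2|S^{(k-1)/2}(W_t-J)e_i|^2$.

## C Additional Results and Proofs

### C.1 Proofs of Propositions 1 and 2

*Proposition 1.* Assumption 4 gives $\beta_1,\nu_1\le\bar\tau^2$. The matrices $W_tG$ and $(W_t-J)\Xi$ have centered columns, and $S\preceq(1-p)I$ on $\mathbf 1^\perp$. This proves the geometric decay, and summing gives the bound on $\Gamma$. The bound on $\mathcal H$ is Lemma 1 with $s=1-p$. ∎

*Proposition 2.* Apply Lemma 4 with $Q=I$. Then $\mathcal U=0$ and $\mathcal V\le\bar\sigma^2/n+\nu_1$. Lemma 1 with $\alpha=1$ gives $M_t^{-1}\preceq16\sum_{k\le T}(W_tW_t^\top)^{k-1}$. Hence $\mathcal B\le16\sum_{k\le T}\tilde\beta_k$. ∎

### C.2 Proof of Theorem 2

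We build a problem in which heterogeneity and noise push all nodes to the same distance from the optimum, in directions that may cancel in the average. A cone-shaped loss converts this common distance into a shift of one coordinate, which survives averaging.

**Construction.** Write $\mathcal R=\mathcal R_T$ and set

$$\eta_0=\frac{2r_0}{T\mathcal R},\qquad\alpha_0=\eta_0L\ge\frac2T,\qquad\mu=\frac1{128\eta_0T}\le L.$$

Let $\lambda$ range over the distinct eigenvalues of $W$ on $\mathbf 1^\perp$, with eigenprojections $P_\lambda'$. Each $P_\lambda'$ is a polynomial in $W$, minus $J$ if $\lambda=1$, so its diagonal is constant. The matrix $V_\lambda=P_\lambda'/\sqrt{(P_\lambda')_{11}}$ therefore has unit rows $v_{\lambda,i}$. It satisfies $WV_\lambda=\lambda V_\lambda$ and $JV_\lambda=0$. Put

$$c_\lambda=\|P_\lambda'G_0\|,\qquad\delta_\lambda=\delta(\lambda^2),\qquad a_\lambda=\tfrac14\min\{L,\ \delta_\lambda/\eta_0\}.$$

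The parameter is $\theta=(z_1,z_2,y,x_\circ,(x_\lambda)_\lambda)$, where $z_1,z_2,y\in\mathbb R$, $x_\circ\in\mathbb R^{(nT)^2}$ and $x_\lambda\in\mathbb R^n$. Define

$$\mathbf w=\big(\tfrac{\sqrt L}2x_\circ,\ (\sqrt{a_\lambda}\,x_\lambda)_\lambda\big),\qquad h=\tfrac{\sqrt L}2y,$$

$$\Phi(\mathbf w,h)=\tfrac12\operatorname{dist}\big((\mathbf w,h),\mathcal K\big)^2+\tfrac14h^2,\qquad\mathcal K=\{(\mathbf w,h):|\mathbf w|\le h\}.$$

Let $Z$ be uniform on the vectors $\pm\sigma e_j$ of $\mathbb R^{(nT)^2}$, and set

$$F_i(\theta,Z)=\frac\mu2z_1^2+\frac L2z_2^2+\Phi(\mathbf w,h)-\sum_\lambda c_\lambda v_{\lambda,i}^\top x_\lambda+Z^\top x_\circ.$$

We start from $z_1=z_2=\sqrt{r_0/2}$, with all other coordinates zero.

Since $\mathcal K$ is closed and convex, $\Phi$ is convex and $\frac32$-smooth. The linear map $\theta\mapsto(\mathbf w,h)$ has squared norm at most $L/4$. So each $F_i$ is convex and $L$-smooth. The linear terms vanish in $f$, which is nonnegative and is minimized at $0$. The profile is the stated one, because $\beta_k=\sum_\lambda\lambda^{2k}c_\lambda^2=\|W^kG_0\|^2$ and the noise is additive.

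For $h\ge0$ we have $\Phi=\frac14(|\mathbf w|-h)_+^2+\frac14h^2$. Hence

$$\nabla_{\mathbf w}\Phi=\chi\mathbf w,\qquad\partial_h\Phi=\tfrac12\big(h-(|\mathbf w|-h)_+\big), \tag{11}$$

where $\chi\in[0,\frac12]$ depends only on $|\mathbf w|$ and $h$.

**Small and large stepsizes.** If $\eta\le64\eta_0$, then $(1-\eta\mu)^t\ge\frac12$ for $t\le T$. The coordinate $z_1$ then gives $\mathrm{Err}_T\ge\mu r_0/16=\mathcal R/4096$. If $\eta L\ge2$, then $|z_2|$ never decreases, and $\mathrm{Err}_T\ge Lr_0/4\ge\mathcal R/4$.

It remains to treat $64\alpha_0<\alpha<2$, where $\alpha=\eta L$. In this case $2/T\le\alpha_0<1/32$, so $T>64$ and $\eta_0$ is admissible in (3). The definitions of $\mathcal R$ and $\eta_0$ give

$$\eta_0\big(\sigma^2/n+\mathcal H(\eta_0)\big)\ge\mathcal R/2. \tag{12}$$

**Symmetry of the trajectory.** With probability at least $\frac12$, the $nT$ samples use distinct indices $j$. We work on this event. We claim that at each time $t\le T$, the values $|\mathbf w|$ and $h$ are the same at all nodes, and $h\ge0$.

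Suppose this holds before time $t$. Then the past factors $\chi_j$ in (11) are common to all nodes. The block $x_\lambda$ at node $i$ therefore equals $u_{\lambda,t}v_{\lambda,i}$, where

$$u_{\lambda,0}=0,\qquad u_{\lambda,j+1}=\lambda\big((1-\eta a_\lambda\chi_j)u_{\lambda,j}+\eta c_\lambda\big). \tag{13}$$

The block $x_\circ$ at node $i$ equals $-\eta\sum_{k\le t}\pi_{t,k}\sum_l(W^k)_{il}Z_l^{(t-k)}$, where $\pi_{t,k}$ is a product of $k-1$ common factors in $[1-\alpha/8,1]$. The samples are orthogonal, and $\sigma^2(W^{2k})_{ii}=\sigma^2/n+\nu_k$ for every $i$. Thus

$$|x_\circ^{(t)}|^2=\eta^2\sum_{k\le t}\pi_{t,k}^2\big(\sigma^2/n+\nu_k\big). \tag{14}$$

Finally, (11) gives

$$h_{j+1}=\Big(1-\frac\alpha8\Big)h_j+\frac\alpha8(|\mathbf w_j|-h_j)_+\ge\Big(1-\frac\alpha4\Big)h_j+\frac\alpha8|\mathbf w_j|. \tag{15}$$

None of $u_{\lambda,t}$, $|x_\circ^{(t)}|$ and $h_t$ depends on the node, and $h_t\ge0$. The claim follows by induction.

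**Contribution of the bias.** Let $t\ge T/2$ and $\gamma=\delta_\lambda+\eta a_\lambda$. Since $\lambda\ge\lambda^2\ge1-\delta_\lambda$, the recursion (13) gives

$$u_{\lambda,t}\ge\lambda\eta c_\lambda\sum_{k=0}^{t-1}(1-\gamma)_+^k.$$

The terms with $k\le1/(2\gamma)$ are at least $\frac12$, and $t\ge1/(2\gamma)$. Using $\eta\ge\eta_0$ and $a_\lambda\le\delta_\lambda/(4\eta_0)$, we get

$$u_{\lambda,t}\ge\frac{\lambda c_\lambda}{4(\delta_\lambda/\eta+a_\lambda)}\ge\frac{\lambda c_\lambda\eta_0}{5\delta_\lambda}.$$

By the upper bound in Lemma 1,

$$\sum_\lambda a_\lambda u_{\lambda,t}^2\ge\frac{\eta_0}{100}\sum_\lambda\frac{\lambda^2c_\lambda^2}{\delta_\lambda}\min\Big\{1,\frac{\alpha_0}{\delta_\lambda}\Big\}\ge\frac{\eta_0}{100}\sum_{k\le T}\min\{1,\alpha_0k\}\beta_k.$$

**Contribution of the noise.** Let $m=\lceil1/\alpha\rceil$ and $m_0=\lfloor1/\alpha_0\rfloor$, so that $m\le m_0\le T/2$. For $k\le m$ we have $\pi_{t,k}^2\ge1-(k-1)\alpha/4\ge\frac12$. The sequence $\nu_k$ is nonincreasing. So for $t\ge T/2$, (14) gives

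$$\frac L4|x_\circ^{(t)}|^2\ge\frac{L\eta^2m}8\Big(\frac{\sigma^2}n+\frac1{m_0}\sum_{k\le m_0}\nu_k\Big)\ge\frac{\eta_0}8\Big(\frac{\sigma^2}n+\alpha_0\sum_{k\le m_0}\nu_k\Big).$$

**Error of the average model.** The two contributions and (12) give $|\mathbf w_t|^2\ge\mathcal R/200$ for $t\ge T/2$. If $t\ge3T/4$, then at least $T/8$ steps of (15) have used this bound. Since $\alpha>128/T$,

$$h_t\ge\tfrac12\big(1-e^{-\alpha T/32}\big)\sqrt{\mathcal R/200}\ge\tfrac14\sqrt{\mathcal R/200}.$$

The average model has the same value $h_t$, so $f(\bar\theta^{(t)})\ge h_t^2/4\ge\mathcal R/12800$. This holds for at least $T/8$ indices $t<T$, on an event of probability at least $\frac12$. Hence $\mathrm{Err}_T(\eta)\ge10^{-6}\mathcal R$. ∎

### C.3 Proof of Corollary 1

Let $\delta=\max\{p,1/T\}$, so that $\delta T\le1+pT\le2\delta T$. Define

$$\psi(\eta)=\frac{r_0}{\eta T}+\frac{\eta\bar\sigma^2}n+\min\Big\{\frac{L\eta^2\bar\tau^2}{\delta^2},\frac{\eta\bar\tau^2}\delta\Big\}.$$

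We can treat the two branches of the minimum separately. For each, balance the first term against the other two and against the constraint $\eta L\le1/32$. This shows that the infimum of $\psi$ over $0<\eta L\le1/32$ is of the order of the second argument of the outer minimum in (5). Stepsizes with $\eta L<1/T$ have $\psi(\eta)>Lr_0$, so excluding them does not change $\min\{Lr_0,\inf\psi\}$.

*Upper bound.* Theorem 1 with $S=S_p$, together with Proposition 1, gives $\mathrm{Err}_T(\eta)\lesssim\psi(\eta)$ for admissible $\eta$. The stepsize $0$ gives the bound $Lr_0$.

*Lower bound.* We apply Theorem 2 twice.

First take $W=J$, $G_0=0$ and $\sigma=\bar\sigma$. Assumptions 3–4 hold, and

$$\mathcal R_T\gtrsim\min\big\{Lr_0,\ Lr_0/T+\bar\sigma\sqrt{r_0/(nT)}\big\}.$$

Next take $W=J+\sqrt{1-p}\,(I-J)$, $\sigma=0$, and a centered $G_0$ with $(1-p)\|G_0\|^2=\bar\tau^2$. Assumptions 1–4 hold, and $\beta_k=(1-p)^{k-1}\bar\tau^2$. By Lemma 1, $\eta\mathcal H(\eta)$ is at least $\frac1{16}$ times the last term of $\psi$. So $\mathcal R_T$ is at least a constant times the smaller of $Lr_0$ and the inner minimum in (5).

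The larger of these two lower bounds is at least a constant times (5). ∎

### C.4 Proof of Corollary 2

**Expected profile.** We have $G(\theta)=(I-J)\Pi\,C(\theta)$, where the rows of $C(\theta)$ are the centered class gradients and $\|C(\theta)\|_F^2\le KB$. Hence any matrix $A$ with $A\mathbf 1=0$ satisfies

$$\|AG(\theta)\|^2\le\tfrac{KB}n\|A\Pi\|_F^2,\qquad\mathbb E\|A\Xi(\theta)\|^2\le\tfrac{\sigma_{\max}^2}n\|A\|_F^2.$$

This proves (6).

Under a random placement, the expectation of $(I-J)\Pi\Pi^\top(I-J)$ is invariant under permutations, annihilates $\mathbf 1$, and has trace at most $n$. It is therefore at most $2(I-J)$. Taking $A=(W^\top W)^{k/2}-J$ gives

$$\mathbb E\tilde\beta_k\le2KB\,\omega_k,\qquad\omega_k:=\tfrac1n\operatorname{tr}\big((W^\top W)^k-J\big).$$

Also $\nu_1\le\sigma_{\max}^2\omega_1$. If $W$ is normal, then $\beta_k=\tilde\beta_k$ and $\nu_k\le\sigma_{\max}^2\omega_k$ for all $k$.

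Our error bounds are linear in the profile, and $r_0$ does not depend on the placement, so we can take expectations in them. We choose $\eta=Cr_0/(\varepsilon T)$ for a large numerical constant $C$. The first two terms in the stated value of $T$ then ensure $\eta\bar\sigma^2/n\lesssim\varepsilon$ and $\eta L\le1/32$. Moreover, $\eta LT\ge1$.

**Connected topologies.** We bound $\omega_k$ by the classical argument of Nash (see Diaconis and Saloff-Coste, 1996). Let $R=W^\top W$, and let $x\ne0$ have zero sum and $\ell_1$ norm at most $2$. Up to a sign, $x$ attains its maximum modulus $h$ at a positive entry.

Follow a simple path of edges with $R_{ij}\ge w$ from this entry, and stop at the first entry that is at most $h/2$. The path has at most $4/h$ edges. By Cauchy–Schwarz and $|x|^2\le2h$,

$$x^\top(I-R)x\ge w\frac{(h/2)^2}{4/h}\ge\frac{w|x|^6}{128}.$$

Apply this to $x=R^k(e_i-\mathbf 1/n)$, whose squared norm is $a_k=(R^{2k}-J)_{ii}$. Since $I-R^2\succeq I-R$, we get $a_{k+1}\le a_k-wa_k^3/128$. By induction, $a_k\le(1+wk/64)^{-1/2}$. As $\omega_k$ is nonincreasing, $\omega_k\le12/\sqrt{wk}$.

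In Proposition 2, the expected heterogeneity term is thus $\mathcal O(\eta\kappa^2\sqrt{T/w})$. With our stepsize, it is $\mathcal O(\varepsilon)$ once $T\gtrsim\kappa^4r_0^2/(w\varepsilon^4)$.

**Tori.** On the torus of side $m$, the eigenvalues are $1-\frac1q\sum_l\sin^2(\pi j_l/m)$, for integers $-m/2<j_l\le m/2$. Hence

$$\omega_k\le m^{-q}\sum_{j\in\mathbb Z^q\setminus\{0\}}e^{-8k|j|^2/(qm^2)}\le C_qk^{-q/2}.$$

With $\alpha=\eta L$, it follows that $\mathbb E\,\mathcal H(\eta)\lesssim C_q\kappa^2\sum_{k\le T}\min\{1,\alpha k\}k^{-q/2}$. The sum is at most a constant times

$$\sqrt T,\qquad\log(e\alpha T),\qquad\sqrt\alpha,\qquad\alpha\log(e/\alpha),\qquad\alpha$$

for $q=1$, $2$, $3$, $4$ and $q\ge5$, respectively. Solving $\eta\,\mathbb E\,\mathcal H(\eta)\lesssim\varepsilon$ for $T$ gives the table. ∎
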